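# Limits of segmentation-free invariants of periodic time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighting and the maximum diversity weighting of a time-delay embedding give invariants of a periodic time series that can be computed without knowing its period $T$. These invariants depend only on the embedded set, and their stability is deduced from Hausdorff continuity. This article shows that both features are forced. An invariant computable from segments of length $T+\sigma$, with modulus of continuity $\omega$ under noise, is a function of the delay set of span $\sigma$ with Hausdorff modulus $3\omega$. In discrete time the constant $3$ is optimal. In continuous time with $\sigma=0$, only functions of the maximum and minimum remain. We also determine when the density of the embedded points becomes visible. A continuous function of their empirical measure can depend on more than its support if segments have $2T-O(T^{1/3})$ samples, but not if the deficit from $2T$ has larger order. Without continuity, the critical exponent is $1/2$.

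## 1. Introduction

Magnitude [7] and maximum diversity [11] measure the size of a metric space. Each is the total mass of a distribution on the space, called the weighting and the maximum diversity weighting (or diversifier), respectively. Unlike an empirical measure, these distributions do not change when a point is observed repeatedly.

So [16] applied this property to periodic time series. The time-delay embedding of a signal with period $T$, in dimension $d$ with lag $\tau$, is a closed curve. Every segment of length at least $T+(d-1)\tau$ traces the whole curve. Integrals against its weighting can therefore be computed without locating the periods, whereas integrals against the empirical measure are biased toward the part traced more often.

How much better could another construction be? It might use shorter segments, distinguish signals with the same delay set, or resist noise without being Hausdorff continuous. It might also correct the bias of the empirical measure. This article gives the following answers, with no restriction on the method of computation.

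- Every stable invariant computable from segments of length $T+\sigma$ is a Hausdorff continuous function of the delay set of span $\sigma$. Its modulus grows by at most a factor $3$, which is optimal in discrete time (Propositions 7 and 9).
- The length $T+(d-1)\tau$ in [16] is optimal. With any smaller additive margin, magnitude and maximum diversity cannot be estimated within any constant factor (Example 10).
- From segments of length $\alpha T$, $1\le\alpha\le2$, the least worst-case error for the mean of a discrete $[0,1]$-valued signal is exactly $\frac12(\sqrt2-\sqrt\alpha)^2$ (Proposition 12).
- Invariants that are continuous functions of the empirical measure begin to see density at length $2T-\Theta(T^{1/3})$. Arbitrary functions of it begin to do so at $2T-\Theta(T^{1/2})$ (Proposition 14).

Section 2 fixes the definitions. Section 3 treats a fixed margin and Section 4 treats longer segments. Section 5 discusses earlier work and limitations. The two longest proofs are in the appendices, and Table 1 lists the notation.

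| symbol | name | reference |
|---|---|---|
| $\mathsf{Mag}$, $\mathsf{Mag}_+$ | magnitude, maximum diversity | Section 2.1 |
| $\mathsf{wg}$, $\mathsf{wg}_+$ | weighting, diversifier | Section 2.1 |
| $W_\sigma(s)$, $E_{\tau,d}(s)$ | delay set, time-delay embedding | Definition 1 |
| $\mathcal G_\sigma$ | overlap graph | Section 3.1 |
| $\mu_d(s)$ | empirical measure | Definition 13 |

*Table 1. Notation.*

## 2. Background on magnitude and invariants

### 2.1. Magnitude and maximum diversity

For finite $A\subset\mathbb R^d$, let $Z_A=(e^{-|x-y|})_{x,y\in A}$, with the Euclidean distance. The maximum of
$$\frac{\langle w,\mathbf 1\rangle^2}{\langle w,Z_Aw\rangle}\qquad(w\ne0)$$
is $\mathsf{Mag}(A)$, and it is attained at $\mathsf{wg}(A)=Z_A^{-1}\mathbf 1$. The maximum over $w\succeq0$ is $\mathsf{Mag}_+(A)$, and $\mathsf{wg}_+(A)$ is the maximizer with total mass $\mathsf{Mag}_+(A)$. All four extend to compact sets by limits over finite subsets [12, 16].

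By [12, Corollary 6.2], there is a constant $\kappa_d$ such that every compact $A\subset\mathbb R^d$ satisfies
$$\mathsf{Mag}_+(A)\le\mathsf{Mag}(A)\le\kappa_d\,\mathsf{Mag}_+(A).\tag{1}$$

### 2.2. Segmentation-free invariants

Time is $\mathbb T=\mathbb Z$ (the discrete case) or $\mathbb T=\mathbb R$ (the continuous case). Lengths, lags and margins are nonnegative elements of $\mathbb T$. Values lie in a fixed interval $V$, which is $\mathbb R$ in the examples and in Section 4 unless stated otherwise.

**Definition 1.** A **signal** is a continuous periodic function $s:\mathbb T\to V$. A period need not be the least one. A **word** of length $L$ is a continuous $V$-valued function on $\{0,\dots,L-1\}$ in the discrete case, and on $[0,L]$ in the continuous case. A **segment** of $s$ is a word obtained by restricting a shift of $s$.

The **delay set** of span $\sigma$ and the **time-delay embedding** are
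$$W_\sigma(s)=\{s(t+\cdot)|_{[0,\sigma]\cap\mathbb T}:t\in\mathbb T\},$$
$$E_{\tau,d}(s)=\{(s(t),s(t+\tau),\dots,s(t+(d-1)\tau)):t\in\mathbb T\}.$$

In the discrete case $W_{d-1}(s)=E_{1,d}(s)$. We compare words and signals in the supremum norm $\|\cdot\|$, and $d_H$ is the corresponding Hausdorff distance.

**Definition 2.** Let $g$ be a function with $g(T)\ge T$.

1. A segment of $s$ is **admissible** if its length is at least $g(T)$ for some period $T$ of $s$.
2. A map $I$ on signals is a **$g$-invariant** if there is a map $F$ on words, called a **rule**, with $F(w)=I(s)$ for every admissible segment $w$ of every signal $s$. When $g(T)=T+\sigma$, we say that $I$ has **margin** $\sigma$.
3. Let $\omega$ be continuous and nondecreasing with $\omega(0)=0$. A real-valued $I$ is **$\omega$-stable** if $|I(s)-I(s')|\le\omega(\|s-s'\|)$ whenever $s$ and $s'$ have a common period.

Thus $I$ is a $g$-invariant exactly when it agrees on any two signals sharing a segment admissible for both. In particular, it is unchanged by shifts. A rule is **1-Lipschitz** if $|F(w)-F(w')|\le\|w-w'\|$ for all words of equal length. This implies stability with $\omega(\delta)=\delta$.

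**Example 3.** Every function of $W_\sigma(s)$ has margin $\sigma$. If it has modulus $\omega$ with respect to $d_H$, then it is $\omega$-stable.

For smooth $\varphi$, the weighting integral $\langle\mathsf{wg}(E_{\tau,d}(s)),\varphi\rangle$ and the diversifier integral $\langle\mathsf{wg}_+(E_{\tau,d}(s)),\varphi\rangle$ therefore have margin $(d-1)\tau$. For bounded $V$, the latter is stable with $\omega(\delta)=C\sqrt\delta$ [16, §3.2].

Definition 2 also covers procedures that are exact only in the limit of infinite sampling frequency, as in [16, §4.1], because a common segment yields the same samples.

## 3. Invariants with a fixed margin

### 3.1. Noiseless case

The **overlap graph** $\mathcal G_\sigma$ has the words of length $\sigma$ as vertices. Each word $e$ of length $\lambda+\sigma$ with $\lambda>0$ is an edge of **duration** $|e|=\lambda$. It leads from its initial subword of length $\sigma$ to its final one.

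Gluing consecutive edges along these subwords turns a walk $x$ of total duration $|x|$ into a word of length $|x|+\sigma$. A closed walk $u$, repeated in both directions, gives a signal $u^\infty$ with period $|u|$.

The absorption argument in the next proof is the classical one for idempotent semigroups [4], [8, §2.4].

**Lemma 4.** *Let $I$ have margin $\sigma$. If closed walks $u,v$ in $\mathcal G_\sigma$ use the same set of edges, then $I(u^\infty)=I(v^\infty)$.*

*Proof.* Put $J(u)=I(u^\infty)$. Rotating a closed walk does not change $J$. Let $x,y$ be closed walks at the same vertex, with $y$ possibly empty. The word glued from $xyx$ has length $|xxy|+\sigma$, and it is a segment of both $(xy)^\infty$ and $(xxy)^\infty$. It is admissible for both, so
$$J(xy)=J(xxy).\tag{2}$$

Write $\equiv$ for the equivalence on walks generated by replacing a closed subwalk $x$ with $xx$. By rotation and (2), equivalent closed walks have the same value of $J$.

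Rotate $u$ and $v$ to start at the same vertex. We claim that for each prefix $y$ of $v$ there is a walk $z$ with $u\equiv uyz$. This is clear for empty $y$. Suppose it holds for $y$, and let $e$ be the next edge of $v$. Since $e$ occurs in $u$, we can write $uy=\alpha e\beta$. The walk $e\beta$ is closed, because $uy$ ends where $e$ begins. Hence
$$u\equiv\alpha e\beta z\equiv\alpha e\beta e\beta z=u(ye)(\beta z),$$
which proves the claim.

Taking $y=v$ gives $uvu\equiv uvuvz\equiv uvz\equiv u$. Therefore
$$J(u)=J(uvu)=J(uuv)=J(uv).$$
By symmetry, $J(v)=J(vu)=J(uv)$. ∎

**Proposition 5 (Rigidity).** *Let $I$ have margin $\sigma$. If $s$ and $s'$ have the same segments of length $L$ for some $L>\sigma$, then $I(s)=I(s')$.*

*Proof.* After a shift, one period of each signal gives closed walks $u,v$ at a common vertex of $\mathcal G_\sigma$, with $s=u^\infty$ and $s'=v^\infty$. Subdividing edges does not change the glued signals.

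Subdivide $v$ into finitely many edges of duration at most $L-\sigma$. Each is a segment of $s$, starting at some time $t_j$ and having duration $\lambda_j$. Subdivide $u$ at all the times $t_j$ and $t_j+\lambda_j$, modulo $|u|$. Each edge of $v$ is now glued from edges of $u$. After subdividing $v$ accordingly, $u$ and $uv$ use the same edges.

Lemma 4 gives $I(s)=I((uv)^\infty)$. Symmetrically, $I(s')=I((vu)^\infty)$, and $(vu)^\infty$ is a shift of $(uv)^\infty$. ∎

In discrete time, no invariant with the same margin can therefore separate more signals than those of [16], provided their scale may vary.

**Corollary 6.** *In the discrete case, the invariants with margin $d-1$ are exactly the functions of $E_{1,d}(s)$. If one of them separates $s$ and $s'$, then for all large $\lambda$, some weighting integral and some diversifier integral separate $\lambda s$ and $\lambda s'$.*

*Proof.* The first statement follows from Proposition 5 and Example 3. For finite $A$, the matrix $Z_{\lambda A}$ tends to the identity as $\lambda\to\infty$. Thus $\mathsf{wg}(\lambda A)$ is eventually positive. It then equals $\mathsf{wg}_+(\lambda A)$ and has support $\lambda A$, so its integrals determine $A$. ∎

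### 3.2. Noisy case

Two signals with close delay sets may be far apart under every alignment, since they can visit the same patterns in different orders. Nevertheless, three small perturbations connect them, once we allow the replacements of Proposition 5 in between.

**Proposition 7 (Necessity of Hausdorff continuity).** *Every $\omega$-stable invariant $I$ with margin $\sigma$ satisfies*
$$|I(s)-I(s')|\le3\,\omega\big(d_H(W_\sigma(s),W_\sigma(s'))\big)\tag{3}$$
*for all signals $s,s'$, whatever their periods. In particular, $I$ is a function of $W_\sigma(s)$.*

*Proof.* Fix $\delta>d_H(W_\sigma(s),W_\sigma(s'))$. There is $L'>\sigma$ such that every segment of length $L'$ of either signal is at distance less than $\delta$ from a segment of the other. In the discrete case take $L=L'=\sigma+1$. In the continuous case $L'$ exists by uniform continuity, and we choose $L\in(\sigma,L')$.

Shift $s'$ so that the initial segments $\alpha$ of $s$ and $\beta$ of $s'$, both of length $L$, satisfy $\|\alpha-\beta\|<\delta$. We work in $\mathcal G_L$. Let $a$ be the loop at $\alpha$ given by $N$ periods of $s$, and let $b$ be the loop at $\beta$ given by $N$ periods of $s'$.

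For large $N$ we construct a loop $u$ at $\beta$ with two properties:

- $|u|=|a|$ and $\|u-a\|\le\delta$;
- $u$ contains every segment of $s'$ of length $L$.

Finitely many segments $c_1,\dots,c_n$ of $s'$ of length $L'$ contain all its segments of length $L$. Each $c_j$ is at distance less than $\delta$ from a segment of $s$, which recurs in every period. Choose such occurrences in $a$, disjoint from one another and from the two end copies of $\alpha$. Overwrite them with the $c_j$, and overwrite both ends with $\beta$.

In the continuous case, join each inserted word to $s$ by convex combinations of $s$ and the relevant shift of $s'$. Do this on adjacent intervals so short that these two functions still differ by less than $\delta$. The values stay in $V$, and we obtain $u$.

Exchanging the signals gives a loop $v$ at $\alpha$ with $|v|=|b|$ and $\|v-b\|\le\delta$, containing every segment of $s$ of length $L$. Now consider
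$$s=a^\infty\ \approx\ u^\infty\ \sim\ (ub)^\infty\ \approx\ (av)^\infty\ \sim\ v^\infty\ \approx\ b^\infty=s'.$$
Signals joined by $\approx$ have a common period and distance at most $\delta$. Signals joined by $\sim$ have the same segments of length $L$, because each such segment of a walk in $\mathcal G_L$ lies within one edge.

Stability and Proposition 5 give $|I(s)-I(s')|\le3\omega(\delta)$. Let $\delta$ decrease to the Hausdorff distance. ∎

**Corollary 8.** *In the continuous case, every $\omega$-stable invariant with margin $0$ is a function of $\min s$ and $\max s$.*

*Proof.* We have $W_0(s)=[\min s,\max s]$. ∎

Section 4 of [16] opens by asking for invariants, beyond those built from maxima and minima, that are computable from every interval of duration at least $T$. Corollary 8 shows that no stable one exists. The extra margin assumed in the propositions of that section is thus indispensable. Stability is needed in the corollary, since the Lipschitz constant of $s$ has margin $0$.

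**Proposition 9 (Optimality of the constant).** *In the discrete case, let $\sigma\ge1$ and $c<3$. There are an invariant $I$ with margin $\sigma$ and a 1-Lipschitz rule, and signals $s,s'$, such that*
$$d_H(W_\sigma(s),W_\sigma(s'))=1,\qquad|I(s)-I(s')|>c.$$

The proof is in Appendix A. It adds three Lipschitz quantities, each of which changes by almost $1$ between the two signals. The overlap of successive delay vectors prevents any two of them from changing at the same time.

### 3.3. Example with magnitude and maximum diversity

**Example 10.** In the continuous case, let $d\ge2$ and $\sigma<\sigma_0:=(d-1)\tau$. Choose $0<\eta<\tau$ with $\sigma+3\eta\le\sigma_0$. For a positive integer $N$, take smooth pulses $P,Q:\mathbb R\to[0,N]$, vanishing outside $(0,\eta)$, such that $(P,Q)$ visits every point of $\{1,\dots,N\}^2$.

Write $0_\lambda$ for a zero stretch of duration $\lambda$. Let $s$ and $s'$ repeat, respectively, the patterns
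$$P\ 0_{\sigma_0+\eta}\ Q\ 0_{\sigma_0+\eta},\qquad P\ 0_{\sigma_0-\eta}\ Q\ 0_{\sigma_0+\eta}.$$
The larger period is $T=2\sigma_0+4\eta$. Both signals contain the segment
$$0_{\sigma_0-\eta}\ Q\ 0_{\sigma_0+\eta}\ P\ 0_{\sigma_0-\eta},$$
whose length is $3\sigma_0+\eta\ge T+\sigma$.

A point of $E_{\tau,d}(s)$ has at most one nonzero coordinate. This set can therefore be partitioned into at most $dN$ parts $B_i$ of diameter at most $1$. A finitely supported probability measure $w$ on it satisfies
$$\langle w,Zw\rangle\ge e^{-1}\sum_iw(B_i)^2\ge(edN)^{-1}.$$
By (1), the magnitude and maximum diversity of $E_{\tau,d}(s)$ are at most $e\kappa_ddN$.

In contrast, $E_{\tau,d}(s')$ contains $N^2$ points whose first and last coordinates run through $\{1,\dots,N\}^2$. Equal weights on them show that both quantities are at least $N^2/\sum_{k\in\mathbb Z^2}e^{-|k|}$.

Since $N$ is arbitrary, no rule estimates either quantity within a constant factor from all segments of length at least $T+\sigma$. These quantities are the integrals of Example 3 with $\varphi=1$.

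## 4. Invariants from longer segments

Time is discrete in this section. By the theorem of Fine and Wilf [2], sequences with periods $p$ and $q$ that agree at $p+q-\gcd(p,q)$ consecutive places are equal. Thus every shift-invariant quantity is a $g$-invariant for $g(T)=2T$. We study what is lost below this length.

### 4.1. Mean case

**Lemma 11.** *Let $z,z':\mathbb Z\to[0,1]$ have periods $p\le q$ and means $\theta\ne\theta'$. Suppose they agree on $\{0,\dots,L-1\}$, where $L\ge q$. Put*
$$b=q-p,\qquad m=p+q-L,\qquad a=\sum_{j=0}^{b-1}z_j,\qquad\beta=\min\{b,m/2\}.$$
*Then $b,m\ge1$, and $\Delta:=pq(\theta-\theta')$ satisfies*
$$\Delta=p(b\theta-a)=q(b\theta'-a),\qquad|\Delta|\le\beta(m-\beta).\tag{4}$$

*Proof.* Summing the first $q$ entries gives $q\theta'=p\theta+a$. This proves the identities in (4) and excludes $b=0$.

The sequence $B_t=\sum_{j=0}^{b-1}z_{t+j}-a$ has period $p$, and its sum over a period is $\Delta$. For $0\le t<L-q$,
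$$z_{t+b}=z_{t+q}=z'_{t+q}=z'_t=z_t.$$
Hence $B_t=0$ for $0\le t\le p-m$. Since $\Delta\ne0$, we have $m\ge1$.

Also $B_p=0$, $|B_{t+1}-B_t|\le1$ and $|B_t|\le b$. Therefore
$$|\Delta|\le\sum_{i=0}^m\min\{i,m-i,b\}\le\int_0^m\min\{t,m-t,b\}\,dt=\beta(m-\beta),$$
where the second inequality follows from concavity. ∎

**Proposition 12 (Optimal error for the mean).** *Let $V=[0,1]$ and $g(T)=\alpha T$, where $1\le\alpha\le2$. Then*
$$\inf_F\ \sup_{s,w}|F(w)-\operatorname{mean}(s)|=\tfrac12(\sqrt2-\sqrt\alpha)^2,$$
*where $F$ ranges over all real functions on words and $w$ over the admissible segments of $s$.*

*Proof.* For each word, the best answer is the midpoint of the range of compatible means. The left side is therefore half the supremum of $|\theta-\theta'|$ over pairs of signals with a common admissible segment.

For such a pair with $\theta\neq\theta'$, Lemma 11 applies with $m\le(2-\alpha)q-b$. Hence
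$$|\theta-\theta'|\le\frac\beta q\cdot\frac{(2-\alpha)q-\beta-b}{q-b}\le\frac\beta q\cdot\frac{(2-\alpha)q-2\beta}{q-\beta}.$$
The second step uses $\beta\le b<q$ and $(2-\alpha)q-\beta\le q$. With $x=1-\beta/q$, the right side equals $2+\alpha-2x-\alpha/x$, which is at most $(\sqrt2-\sqrt\alpha)^2$.

Conversely, for $\alpha<2$ and large $q$, take $p=\lfloor q\sqrt{\alpha/2}\rfloor$ and $c=\lfloor2p-\alpha q\rfloor\in[0,p]$. The signals repeating $0^{p-c}1^c$ and $0^{q-c}1^c$ share the segment $0^{p-c}1^c0^{p-c}$, of length at least $\alpha q$. Their means differ by $c/p-c/q$, which tends to $(\sqrt2-\sqrt\alpha)^2$. ∎

### 4.2. General statistic case

The mean cannot be recovered exactly from $\alpha<2$ periods. One might still hope to recover some nonlinear function of the empirical measure that carries information about density.

**Definition 13.** For a signal $s$ with period $T$, put
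$$\mu_d(s)=\frac1T\sum_{t=0}^{T-1}\delta_{(s_t,\dots,s_{t+d-1})}.$$
A **statistic of order $d$** is a real-valued map $I(s)=\Psi(\mu_d(s))$. It is **continuous** if, for each finite set $A$, the function $\Psi$ is continuous on the set of measures $\mu_d(s)$ with support $A$. It **sees density** if it is not a function of the support $E_{1,d}(s)$.

**Proposition 14 (Thresholds for seeing density).** *Let $d\ge2$, let $h:\mathbb N\to[0,\infty)$, and put*
$$g(T)=\max\{T+d-1,\ 2T-h(T)\}.$$
*Among the statistics of order $d$ that are $g$-invariants, the following hold.*

1. *If $h(T)/T^{1/3}\to\infty$, no continuous one sees density.*
2. *If $h(T)=O(T^{1/3})$, some continuous one sees density and has a 1-Lipschitz rule.*
3. *If $h(T)/T^{1/2}\to\infty$, none sees density.*
4. *If $h(T)=O(T^{1/2})$, some statistic sees density and has a 1-Lipschitz rule.*

In particular, for every $\alpha<2$, a statistic computable from $\alpha$ periods depends only on the embedded set. In cases (1) and (3), an $\omega$-stable statistic also satisfies inequality (3) with $\sigma=d-1$. Indeed, the proof of Proposition 7 uses the margin only through the conclusion of Proposition 5.

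The proof is in Appendix B. The exponent $1/3$ has the following origin. Repeating a block of length $b$ once more goes unnoticed when $h(T)$ is at least of order $b$. This makes the statistic constant on intervals of frequencies of width about $b/T$, next to each fraction $a/b$. At $T\asymp b^3$ the width is about $b^{-2}$, the scale at which such intervals begin to reach the badly approximable numbers.

## 5. Discussion

### 5.1. Comparison with other studies

So [16] deduces the stability of particular invariants from Hausdorff continuity, and sliding-window persistence [15] also works with the embedded set. Recent studies [5, 14] investigate where magnitude is Hausdorff continuous. For example, [14] proves continuity on the finite subsets of finite-dimensional positive definite normed spaces. These results concern specific functions of a set, whereas Proposition 7 is a converse for all stable invariants with a fixed margin.

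The algebra in Section 3.1 has classical sources. Besides Green and Rees [4], the closest is the characterization of locally testable languages by Brzozowski and Simon [1] and McNaughton [9]. There, idempotence and commutation of loops reduce a path to its endpoints and its set of edges. The discrete case of Proposition 5 is a cyclic counterpart of that result.

Lemma 11 is a quantitative relative of the Fine–Wilf theorem. Variants of that theorem with inequalities between the sequences appear in [13]. We know of no earlier form of the bound (3), its sharpness, or the thresholds in Proposition 14.

### 5.2. Limitations

The constant $3$ is proved optimal only in discrete time. Section 4 assumes integer periods, and its exponents refer to periods counted in samples. Proposition 14 concerns statistics of a fixed order and does not classify arbitrary invariants with a growing margin. The rigidity statements assume exact invariance on noiseless signals, while Example 10 and Proposition 12 also constrain approximate rules.

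## 6. Conclusion

With a fixed margin, the stable segmentation-free invariants are exactly the functions of the delay set that have a modulus of continuity for the Hausdorff distance. The approach of [16] is therefore essentially the only one available, and its segment length cannot be reduced. For continuous statistics, dependence on shape alone persists until the segment is within order $T^{1/3}$ samples of two full periods.

## Appendix A. Proof of the optimality proposition

*Proof of Proposition 9.* Take $n$ so large that $\varepsilon:=(2\sigma+2)/n<1/2$ and $3-2\varepsilon>c$.

**The signals.** Define markers $c_j=-20(j+1)$ for $0\le j\le2n$. Let $C$ consist of all pairs $(c_i,c_j)$, together with $(c_{2n},v)$ and $(v,c_{2n})$ for $v\in\{0,2n\}$. Put
$$A=C\cup\{(c_{2i},2i),\ (2i+2,c_{2i+1}):0\le i<n\},$$
$$B=C\cup\{(c_{2i},2i+1),\ (2i+1,c_{2i+1}):0\le i<n\}.$$
Then $d_H(A,B)=1$. Each set is the edge set of a strongly connected directed graph. Closed walks through all the edges give signals $r,r'$ with $W_1(r)=A$ and $W_1(r')=B$.

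Set $s_t=r_{\lfloor t/\sigma\rfloor}$ and $s'_t=r'_{\lfloor t/\sigma\rfloor}$. The elements of $W_\sigma(s)$ are the words $x^ky^{\sigma+1-k}$ with $(x,y)\in A$ and $1\le k\le\sigma$. The same holds for $s'$ with $B$. Thus $d_H(W_\sigma(s),W_\sigma(s'))=1$.

**Three quantities.** For a word $w$ of length $L>\sigma$, let
$$\Pi(w)=\{(w_t,w_{t+\sigma}):0\le t<L-\sigma\},$$
$$a(w)=d_H(\Pi(w),A),\qquad b(w)=d_H(\Pi(w),B).$$
Both $a$ and $b$ are 1-Lipschitz. On the open set $U=\{a<5\}\subset\mathbb R^L$, define for $0\le j<2n$
$$m_j(w)=\begin{cases}\max\{y:(x,y)\in\Pi(w),\ |x-c_j|<5\},&j\text{ even},\\ \max\{x:(x,y)\in\Pi(w),\ |y-c_j|<5\},&j\text{ odd}.\end{cases}$$
These sets are nonempty. On $U$, each coordinate of a pair in $\Pi(w)$ is at distance less than $5$ or more than $15$ from $c_j$. The positions entering each maximum are therefore locally constant, so $m_j$ is locally 1-Lipschitz. The same is true of
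$$\theta(w)=1+\frac1{2n}\sum_{j=0}^{2n-1}(-1)^jm_j(w).$$
We have $\theta=0$ when $\Pi(w)=A$, and $\theta=1$ when $\Pi(w)=B$.

**Cancellation.** We claim that
$$a(w)<1\ \Rightarrow\ |\theta(w)|\le\varepsilon,\qquad b(w)<1\ \Rightarrow\ |\theta(w)-1|\le\varepsilon.\tag{5}$$

Suppose $a(w)<1$. Each $m_j$ differs by less than $1$ from its value at $A$. Let $v$ be even with $0<v<2n$. Its only edges in $A$ are $(c_v,v)$ and $(v,c_{v-1})$, and all other vertices are at distance at least $2$ from it.

Consequently $m_v$ is the largest entry $w_t\in(v-1,v+1)$ with $t\ge\sigma$, and $m_{v-1}$ is the largest such entry with $t<L-\sigma$. They are equal unless this interval contains one of the first or last $\sigma$ entries. That happens for at most $2\sigma$ values of $v$.

Thus the deviations of the $m_j$ cancel in $\theta$, except for at most $4\sigma+2$ terms, counting $j=0$ and $j=2n-1$. This proves the first implication.

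If $b(w)<1$, then $w\in U$. The same argument applies to each odd $v$ with $1<v<2n-1$, whose only edges in $B$ are $(c_{v-1},v)$ and $(v,c_v)$. At most $4\sigma+4$ deviations remain, which proves the second implication.

**The rule.** Write $x_+=\max\{x,0\}$. On $U$ put
$$f_1=\min\{a,1\},\qquad f_2=\min\{(\theta-\varepsilon)_+,1-2\varepsilon\},\qquad f_3=(1-b)_+.$$
By (5), the open sets $\{a<1\}$ and $\{b<1\}$ are disjoint. On the first, $f_2$ and $f_3$ are constant. On the second, $f_1$ and $f_2$ are constant.

Along any line segment in $U$, all three functions are differentiable almost everywhere. A nonzero derivative of $f_1$ requires $a<1$, and a nonzero derivative of $f_3$ requires $b<1$. So at most one derivative is nonzero at each such point, and $f_1+f_2+f_3$ is locally 1-Lipschitz.

Define
$$F=\min\{f_1+f_2+f_3,\ (4-a)_+\}$$
on $U$. Put $F=0$ elsewhere and on words of length at most $\sigma$. Since $F$ vanishes on $\{a>4\}$, it is locally 1-Lipschitz on all of $\mathbb R^L$, and hence 1-Lipschitz.

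Finally, $F$ depends only on $\Pi(w)$. This set is the same for all admissible segments of a signal, so $F$ defines an invariant $I$ with margin $\sigma$. It satisfies $I(s)=0$ and $I(s')=3-2\varepsilon>c$. ∎

## Appendix B. Proof of the threshold proposition

Reduced fractions $a/b<a'/b'$ are **neighbors** if $a'b-ab'=1$. We use the following standard facts [3, §4.5].

- Their mediant $(a+a')/(b+b')$ is a neighbor of both, and every rational between them arises by repeatedly taking mediants.
- Consecutive fractions in $[0,1]$ with denominators at most $N$ are neighbors and satisfy $b+b'>N$.

*Proof of Proposition 14(1) and (3).* Let $I=\Psi\circ\mu_d$, and suppose that $\mu=\mu_d(s)$ and $\mu'=\mu_d(s')$ have the same support $A$. We show that $\Psi(\mu)=\Psi(\mu')$.

**Reduction to binary words.** Regard $A$ as a connected set of edges of duration $1$ in $\mathcal G_{d-1}$. Both measures are positive and rational on $A$, have total mass $1$, and give each vertex equal incoming and outgoing mass. For a large integer $k$, the same holds for
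$$\nu_0=\mu+\frac{\mu-\mu'}k,\qquad\nu_1=\mu'+\frac{\mu'-\mu}k.$$
Let $\ell$ be a common denominator of their masses. Euler's theorem gives closed walks $u_0,u_1$ of duration $\ell$ at a common vertex, such that $u_i$ uses each edge $e$ exactly $\ell\nu_i(e)$ times.

Substitute $u_0,u_1$ for the letters of a binary word in which the frequency of $1$ is $\theta$. The resulting signal has empirical measure $(1-\theta)\nu_0+\theta\nu_1$. Let $\psi(\theta)$ be the value of $\Psi$ there. With $\varepsilon=1/(k+2)$, the measures $\mu$ and $\mu'$ correspond to $\theta=\varepsilon$ and $\theta=1-\varepsilon$. It suffices to show that $\psi$ is constant on $R=\mathbb Q\cap[\varepsilon,1-\varepsilon]$.

**Repeating a block.** Put $h_*(m)=\inf_{T\ge m}h(T)$. It satisfies the same growth hypothesis as $h$. Let $\rho=a/b\in R$ be reduced. Let $x$ be a binary word of length $b$ with $a$ ones, and let $y$ be $1^b$ or $0^b$.

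For $n\ge1$, the signals obtained from $x^ny$ and $x^{n+1}y$ have periods $\ell(n+1)b$ and $\ell(n+2)b$. They share the segment obtained from $x^nyx^n$, of length $\ell(2n+1)b+d-1$. This segment is admissible for both whenever
$$h_*((n+1)b)\ge3\ell b.$$
Once this inequality holds, the value of $I$ no longer changes as $n$ increases. Call the final value $\psi^+(\rho)$ for $y=1^b$ and $\psi^-(\rho)$ for $y=0^b$.

Let $\rho'=a'/b'\in(0,1)$ be a neighbor of $\rho$. The neighbor relation gives
$$b(b'-a')\,(a,b)+(b,b)=b(b-a)\,(a',b')\qquad\text{if }\rho'>\rho,$$
$$ba'\,(a,b)+(0,b)=ab\,(a',b')\qquad\text{if }\rho'<\rho.$$
In either case, $\rho'$ is the frequency of a word $x^ny$ with $n\ge1$ and length at least $\varepsilon b^2b'$. Hence
$$h_*(\varepsilon b^2b')\ge3\ell b\quad\Rightarrow\quad\psi(\rho')=\psi^\pm(\rho),\tag{6}$$
where the sign is that of $\rho'-\rho$.

**Constancy between consecutive fractions.** Under either hypothesis, choose $N\ge k+2$ such that $h_*(m)\ge3\ell(m/\varepsilon)^{1/3}$ for all $m\ge\varepsilon N$. Then (6) applies whenever $b'\ge\max\{b,N\}$.

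Let $\rho<\rho'$ be neighbors in $R$ whose denominators sum to more than $N$, and let $\xi$ be their mediant. By (6),
$$\psi^+(\rho)=\psi(\xi)=\psi^-(\rho').\tag{7}$$
Applying (7) to $(\rho,\xi)$ and $(\xi,\rho')$ shows that both new mediants have the same value as $\xi$. By induction, $\psi$ is constant on $\mathbb Q\cap(\rho,\rho')$.

The fractions with denominator at most $N$ divide $[\varepsilon,1-\varepsilon]$ into finitely many such intervals. If the statistic is continuous, then so is $\psi$, and the constant on each interval extends to its endpoints. This proves (1).

For (3), choose $N$ so that also $h_*(m)\ge3\ell(m/\varepsilon)^{1/2}$ for $m\ge\varepsilon N$. Then (6) applies for every $b'$ as soon as $b\ge N$. Use it with $\xi$ as the base fraction. It gives $\psi(\rho)=\psi^-(\xi)$ and $\psi(\rho')=\psi^+(\xi)$. By (7) for the two subintervals, both equal the constant on $(\rho,\rho')$. Again $\psi$ is constant on $R$. ∎

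*Proof of Proposition 14(2) and (4).* Let $\gamma=1/3$ in case (2) and $\gamma=1/2$ in case (4). Choose $C$ with $h(T)\le CT^\gamma$ for all $T$, and an integer $\ell\ge2$ with $C\ell^{\gamma-1}\le1/2$.

**A function of the frequency.** For $\gamma=1/2$, let $\psi$ be the indicator function of $\{1/2\}$.

For $\gamma=1/3$, let $K\subset(0,1)$ be the set of infinite continued fractions with partial quotients in $\{1,2\}$. Every $\xi\in K$ satisfies
$$|\xi-a/b|\ge\frac1{4b^2}\qquad(a\in\mathbb Z,\ b\ge1).\tag{8}$$
Indeed, a reduced fraction at distance less than $1/(2b^2)$ is a convergent, and the convergents satisfy $|\xi-p_n/q_n|>1/(q_n(q_n+q_{n+1}))\ge1/(4q_n^2)$ [6].

Let $\psi$ be the distribution function of the random element of $K$ with independent, uniform partial quotients. It is continuous, increases from $0$ to $1$, and is constant on every interval disjoint from $K$.

**Block signals.** Call a signal a **block signal** if, up to shift, it is a concatenation of the blocks $(-1,\dots,-\ell)$ and $(1,\dots,\ell)$. These encode $0$ and $1$. All periods of a block signal are multiples of $\ell$. Let $\Gamma$ be the set of consecutive pairs occurring in block signals. A signal is a block signal exactly when $W_1(s)\subset\Gamma$.

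For any signal, let $\theta(s)$ be its proportion of positive samples. We claim that block signals $s,s'$ with a common admissible segment satisfy
$$\psi(\theta(s))=\psi(\theta(s')).\tag{9}$$

Let $\ell p\le\ell q$ be periods witnessing admissibility. Each sample determines the type of its block and its position in that block. The underlying binary sequences therefore agree at $L$ consecutive places, where
$$L\ge g(\ell q)/\ell\ge\max\{q,\ 2q-q^\gamma/2\}.$$

If their means are equal, (9) is clear. Otherwise apply Lemma 11, in which $a$ is now an integer. Since $b+m=2q-L\le q^\gamma/2$, we have $b,m<q^\gamma/2$ and $p\ge q/2$. By (4), $0<|\Delta|\le bm$. Hence both $\xi=\theta(s)$ and $\xi=\theta(s')$ satisfy
$$0<|\xi-a/b|\le m/p<q^{\gamma-1}.$$

If $\gamma=1/3$, then $q^{-2/3}<1/(4b^2)$. By (8), both frequencies lie in one interval disjoint from $K$.

If $\gamma=1/2$, then $q^{-1/2}<1/(2b)$. Since $1/2-a/b$ is an integer multiple of $1/(2b)$, neither frequency equals $1/2$. This proves (9) in both cases.

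**The invariant.** For an arbitrary signal, put
$$r(s)=\max_{x\in W_1(s)}\min_{y\in\Gamma}\|x-y\|,\qquad I(s)=\big(\tfrac12-r(s)\big)_+\,\psi(\theta(s)).$$
This is a statistic of order $d$, and it is continuous when $\gamma=1/3$.

Let $w,w'$ be admissible segments of $s,s'$ of equal length, and put $\eta=\|w-w'\|$. Since $g(T)\ge T+1$, each segment contains all consecutive pairs of its signal. Thus $|r(s)-r(s')|\le\eta$. If either value of $r$ is at least $1/2$, this gives $|I(s)-I(s')|\le\eta$.

Otherwise, round all samples to the nearest integer. This produces block signals and preserves the signs and the given periods. If the rounded segments agree, (9) gives $|I(s)-I(s')|\le\eta$. If they differ, then
$$\eta\ge1-r(s)-r(s')\ge I(s)+I(s')\ge|I(s)-I(s')|.$$

Therefore $w\mapsto I(s)$ is well defined and 1-Lipschitz on the admissible segments of each length. A real 1-Lipschitz function on a subset of a metric space extends to the whole space with the same constant [10]. This gives a 1-Lipschitz rule for $I$.

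It remains to check that $I$ sees density. Periodic binary sequences containing every binary word of length $d$ give block signals with the same set $E_{1,d}$. Their frequencies take every rational value in $(0,1)$, and $\psi$ is not constant on these values. ∎
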